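# Strict Equilibria under Patient, Low-Temperature Boltzmann Q-Learning: Externalities, Critical Discount Factors, and Non-Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict equilibria are usually the safest outcomes of multi-agent learning. Goll, Heitzig and Barfuss nevertheless found numerically that, in one Prisoner's Dilemma, a large discount factor $\gamma$ destabilises their deterministic model of independent Boltzmann Q-learning. We ask which strict equilibria withstand this effect. We answer in the limit of low temperature $T$, for generic rewards in finite Markov games with positive transition probabilities. Call an agent active if one of its deviations costs it less than $T\ln\frac1{1-\gamma}$. Away from finitely many values of this quantity, the equilibrium is stable if at most one agent is active and unstable if three or more are. With exactly two, the signs of their externalities decide. Hence, with three or more agents, sufficient patience destabilises every strict equilibrium. With a common reward two agents suffice, and we determine the critical value of $1-\gamma$ with its leading constant. For almost every common reward, low temperature and sufficient patience make all fixed points unstable, and the stochastic algorithm with learning rates of order $t^{-\omega}$, $1/2<\omega\le1$, almost surely fails to converge. In single-state common-reward games larger than $2\times2$, with $\gamma$ close enough to one, the instability of the continuous-time model can lower the reward by an amount independent of $T$.

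## 1 Introduction

Independent Q-learning [1, 2] is a basic method of Multi-Agent Reinforcement Learning in which each agent runs the single-agent algorithm and treats the others as part of its environment. It has no general convergence guarantee, but two situations appear benign. At a strict equilibrium, agents who rarely explore should hardly disturb one another. With a common reward, there is no conflict that could drive a cycle.

Results for related learning rules support both expectations. Strict equilibria attract regularised learning [3]. They are also stable in the deterministic dynamics of epsilon-greedy Q-learning in stochastic games [4]. Convergence results for common-reward or potential games are known for frequency-adjusted Q-learning [5], for its policy-space model [6], and for two-timescale actor-critic learning [7].

Incremental Boltzmann Q-learning differs from these rules, because an action's value is updated at a rate that depends on that value. For one state and no discounting, Cominetti, Melo and Sorin [8] proved convergence at high temperature. Unequal update rates also underlie work on collusion in social dilemmas and pricing games [9–11]. The work closest to ours is that of Goll, Heitzig and Barfuss [12], whose deterministic model retains both the update frequencies and the discount factor. In their Prisoner's Dilemma, raising $\gamma$ leaves the equilibrium policy in place, while the numerically computed eigenvalues leave the unit disc.

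In this work, we ask which property of an equilibrium decides whether this happens. We show that the effect needs no dilemma. At low temperature and for generic rewards, it reaches every strict equilibrium of every game with at least three agents, and every equilibrium of every common-reward game. We allow any finite number of states, provided all transition probabilities are positive. We know of no earlier classification of this kind.

Section 2 sets up the algorithm and the model. Section 3 states the results and explains the mechanism, and section 4 discusses their scope. All proofs are in the appendix.

## 2 Background and Problem

### 2.1 Independent Q-Learning in a Multi-State Environment

There are $n\ge1$ states and $N\ge2$ agents. Agent $i$ has a finite set $\mathcal A^i$ of at least two actions. In state $s$, the joint action $\mathbf a$ yields rewards $R^i(s,\mathbf a)$ and leads to state $s'$ with probability $P(s'|s,\mathbf a)>0$.

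Agents choose independently, with Boltzmann probabilities $\pi^i_{sa}\propto\exp(Q^i_{sa}/T)$ at a fixed temperature $T>0$. After the transition $(s,\mathbf a,s')$ at time $t$, agent $i$ changes one entry:

$$Q^i_{sa^i}\leftarrow Q^i_{sa^i}+\alpha_t\big[R^i(s,\mathbf a)+\gamma V^i_{s'}-Q^i_{sa^i}\big],\qquad V^i_s:=\max_bQ^i_{sb}.\tag{1}$$

We write $\eta:=1-\gamma>0$. The reward is *common* if $R^1=\dots=R^N$. "Almost every" refers to Lebesgue measure on individual rewards or on common rewards, with $P$ fixed. A policy written in place of an action denotes an average over that action.

### 2.2 The Deterministic Model

Let $\nu_\pi$ be the stationary state distribution under the joint policy $\pi$. Define

$$U^i(s,\mathbf a):=R^i(s,\mathbf a)+\gamma\sum_{s'}P(s'|s,\mathbf a)V^i_{s'},\qquad 
G^i_{sa}(Q,\pi):=\nu_\pi(s)\,\pi^i_{sa}\big[U^i(s,a,\pi^{-i})-Q^i_{sa}\big].\tag{2}$$

For a fixed $\alpha\in(0,1)$, the model is

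$$Q\mapsto Q+\alpha F(Q),\qquad F(Q):=G(Q,\pi(Q)).\tag{3}$$

With one state and two agents, this is the model of [12].

Consider a fixed point with unique greedy actions, so that $J:=DF$ exists there. We call it *stable* if every eigenvalue of $J$ satisfies $|1+\alpha\lambda|<1$. We call it *unstable* if some eigenvalue has positive real part.

### 2.3 Equilibria and Fixed Points

The *advantage* under $\pi$ is

$$A^i_\pi(s,\mathbf a):=R^i(s,\mathbf a)-g^i+\sum_{s'}P(s'|s,\mathbf a)h^i_{s'}-h^i_s,$$

where the average reward $g^i$ and the bias $h^i$ are chosen so that $A^i_\pi(s,\pi)=0$ for all $s$.

The policy $\pi$ is an *equilibrium* if $A^i_\pi(s,a,\pi^{-i})\le0$ for all $i,s,a$. It is *strict* if it is pure and the inequality is strict for every unused action. For $n=1$ these are the usual notions of Nash equilibrium.

We study sequences of parameters with $T\to0$ and $\gamma\to1$. *Fixed points near* $\sigma$ are fixed points whose policies tend to $\sigma$ along the sequence, and claims about them hold from some term onwards. Appendix A shows that every limit policy is an equilibrium, and that every strict equilibrium has fixed points near it.

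## 3 An Externality Criterion for Stability

Fix a strict equilibrium $\sigma$. A *deviation* is a triple $k=(i,s,a)$ with $a\ne\sigma^i_s$. We write $i(k)$ for its agent and $s(k)$ for its state. Its *loss* to the deviator and its *harm* to another agent $j$ are

$$\Delta_k:=-A^i_\sigma(s,a,\sigma^{-i})>0,\qquad E_{jk}:=-A^j_\sigma(s,a,\sigma^{-i})\quad(j\neq i).$$

We set $E_{i(k)k}:=0$ and number the deviations so that $\Delta_1\le\dots\le\Delta_M$. For $0\le m\le M$, the $N\times N$ matrix $H_m$ adds up the harm done by the $m$ cheapest deviations:

$$(H_m)_{ji}:=\sum_{k\le m,\ i(k)=i}E_{jk},\qquad c_m:=\tfrac12\operatorname{tr}H_m^2 .$$

If these deviations all belong to two agents $i$ and $j$, then $c_m=(H_m)_{ij}(H_m)_{ji}$.

We call $\sigma$ *regular* if the losses are distinct, and $\operatorname{tr}H_m^3\ne0$ whenever the first $m$ deviations involve at least three agents.

For almost every reward, every pure equilibrium is strict and regular. Indeed, for a fixed pure $\sigma$ the losses and harms are linear in $R$. They can be prescribed freely, because $A_\sigma=R$ whenever $R$ vanishes at every $(s,\sigma_s)$. The exceptions therefore lie in the zero sets of finitely many non-zero polynomials. For a common reward the losses are still free, and the trace condition is automatic because $E_{jk}=\Delta_k>0$ for $j\neq i(k)$.

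### 3.1 Stability Analysis

Suppose that

$$T\ln\frac1{1-\gamma}\to\rho\in(0,\infty].\tag{4}$$

Deviation $k$ is *active* if $\Delta_k<\rho$, and an agent is active if it has an active deviation. Deviation $k$ is tried with probability about $e^{-\Delta_k/T}$. The active deviations are thus those tried many times within the horizon $1/(1-\gamma)$.

**Theorem 1 (classification).** *Let $\sigma$ be a regular strict equilibrium. Assume (4), with $\rho$ different from every loss, and let $m$ be the number of active deviations.*

1. *If at most one agent is active, the fixed points near $\sigma$ are stable.*
2. *If exactly two agents are active, they are stable when $c_j\le0$ for all $j\le m$, and unstable otherwise.*
3. *If three or more agents are active, they are unstable.*

Taking $\rho>\Delta_M$ shows that no regular strict equilibrium withstands patience when $N\ge3$. For $N=2$, it does so exactly when the two cumulative harms are never both positive or both negative.

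In a single-state game, adding to $R^j$ a function of the others' actions changes neither incentives nor fixed-point policies. It can, however, give the harms any values. Strategically identical games can therefore fall on opposite sides of case 2.

The Prisoner's Dilemma of [12] has tied losses $\Delta_1=\Delta_2=1$, and both off-diagonal entries of $H_2$ equal $-4$. The first step of our proof allows ties and gives instability in that game for $\rho>1$.

When the first two agents to become active have harms of the same sign, we can locate the transition precisely. Let $\ell$ be the first index with $i(\ell)\ne i(1)$, and put

$$\theta_\sigma(T):=\frac{c_\ell\,\nu_\sigma(s(\ell))}{2nT^2}\,e^{-\Delta_\ell/T}.\tag{5}$$

**Theorem 2 (critical discount factor).** *Let $\sigma$ be a strict equilibrium with distinct losses and $c_\ell>0$, and fix $\delta\in(0,1)$. As $T\to0$, the fixed points near $\sigma$ are*

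1. *unstable if $1-\gamma\le(1-\delta)\theta_\sigma(T)$;*
2. *stable if $(1+\delta)\theta_\sigma(T)\le1-\gamma\le e^{-\delta/T}$.*

The condition $c_\ell>0$ holds for common rewards and for two-agent zero-sum rewards. In both cases $c_\ell=\Delta_\ell(\Delta_1+\dots+\Delta_{\ell-1})$. At $1-\gamma=\theta_\sigma(T)$, the proof gives a pair of eigenvalues asymptotic to $\pm\mathrm i(1-\gamma)/n$. The onset is therefore oscillatory, as it is in [12].

### 3.2 Cause of the Instability

The following informal calculation explains how exponentially rare actions can matter. Suppose an agent's greedy value drifts upwards at speed $\dot V$. An action updated with frequency $\varepsilon$ lags behind by $\dot V/\varepsilon$. The Boltzmann rule then lowers its frequency by

$$\frac{\varepsilon}{T}\cdot\frac{\dot V}{\varepsilon}=\frac{\dot V}{T}.$$

The rarity of the action has cancelled. All active deviations respond equally strongly, so their harms enter $H_m$ without probability weights.

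The changed exploration shifts the rewards of the other agents, and hence their values. For slow perturbations this gives $\eta\,\delta V=H_m\,\delta\dot V/T$. The growth rates are $T\eta/\mu$, where $\mu$ runs over the non-zero eigenvalues of $H_m$.

An agent's own exploration does not enter its greedy target, so $H_m$ has zero diagonal. Unless its spectrum is purely imaginary, some mode grows. Zero-trace arguments of this kind are familiar for mixed equilibria [13]. Here the update lag makes one apply to strict equilibria.

### 3.3 Non-Convergence and Loss of Reward

For a common reward, an optimal pure joint policy is an equilibrium [14]. The minimum in the next theorem is therefore taken over a non-empty set.

**Theorem 3 (generic non-convergence).** *Fix $\delta\in(0,1)$ and consider either of two cases.*

- *(a) The reward is common, and $1-\gamma\le(1-\delta)\min_\sigma\theta_\sigma(T)$, where $\sigma$ runs over the pure equilibria.*
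- *(b) Rewards are individual, $N\ge3$, every equilibrium is pure, and $1-\gamma\le e^{-(\Delta_{\max}+\delta)/T}$, where $\Delta_{\max}$ is the largest loss at any equilibrium.*

*For almost every such reward there is $T_0>0$ such that, for all $T<T_0$ and all such $\gamma$:*

1. *Every fixed point is unstable.*
2. *Under the model (3), the joint policy fails to converge for almost every initial $Q$.*
3. *Under the algorithm (1) with $\alpha_t=\alpha(t+1)^{-\omega}$ and $\frac12<\omega\le1$, the joint policy almost surely fails to converge, from every initial condition.*

By Theorem 2, the threshold in (a) is asymptotically sharp for conclusions 1 and 2. Case (b) includes single-state games that are solvable by iterated strict dominance.

At a fixed point near a strict equilibrium, exploration costs exponentially little. One might hope that the instability stays equally small. The last result shows that it does not.

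**Theorem 4 (loss of reward).** *Let $\sigma$ be a strict equilibrium of a single-state common-reward game that is not $2\times2$. There is $c>0$, depending only on the game, with the following property. For all small $T$, and all $\gamma$ close enough to one given $T$, the flow $\dot Q=F(Q)$ has an orbit that emanates from a fixed point near $\sigma$ and reaches an expected reward of at most $R(\sigma)-c$.*

## 4 Discussion and Conclusion

The instability observed in [12] is an instance of a general mechanism. At low temperature, the incentives determine the discount factor at which each deviation becomes active. The externalities of the active deviations then determine stability. Sharing the reward gives no protection, since it makes all these externalities harmful and so gives them the same sign.

The results also link two parameters that are often tuned separately. For generic rewards and small $T$, a strict equilibrium is stable if $T\ln\frac1{1-\gamma}$ stays between $0$ and $\Delta_\ell$, away from both ends. With a common reward, it is unstable once this quantity exceeds $\Delta_\ell$ by a fixed margin.

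Our analysis assumes a constant temperature and one learning rate shared by all entries. It does not cover annealing or learning rates based on visit counts, and it gives no explicit value of $T_0$. We have not classified mixed equilibria under individual rewards, nor the borderline values of $\rho$ beyond Theorem 2. It also remains open which attractors replace the fixed points, and whether the loss in Theorem 4 recurs along typical trajectories.

## Appendix

Throughout, $O(\tau)$ means $O(e^{-c/T})$ for some constant $c>0$. Such a bound is preserved under multiplication by powers of $1/T$.

### A Fixed Points at Low Temperature

For a deviation $k=(i,s,a)$, let $d_k:=V^i_s-Q^i_{sa}$ be its gap and $\varepsilon_k:=\nu_\pi(s)\pi^i_{sa}$ its update frequency.

**Lemma 1.** *Let $T\to0$ and $\gamma\to1$.*

1. *If fixed-point policies tend to $\bar\pi$, then $\bar\pi$ is an equilibrium and $U^i(s,\mathbf a)-V^i_s\to A^i_{\bar\pi}(s,\mathbf a)$.*
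2. *Every strict equilibrium $\sigma$ has fixed points near it. If $\eta=O(\tau)$, all such fixed points satisfy*

$$U^i(s,\mathbf a)-V^i_s=A^i_\sigma(s,\mathbf a)+O(\tau),\qquad\varepsilon_k=\nu_\sigma(s(k))\,e^{-\Delta_k/T}(1+O(\tau)).$$

*Proof.* Fix a state $s_0$. Let $P'$ be a positive stochastic matrix and $\gamma\in[0,1]$. The map $(g,h)\mapsto g\mathbf1+h-\gamma P'h$, restricted to $h_{s_0}=0$, is invertible, because $P'$ strictly reduces $\max h-\min h$ for non-constant $h$. Its inverse is bounded and Lipschitz over the compact set of pairs $(\gamma,P')$ arising from policies.

At a fixed point, $V^i=r^i+\gamma P^iV^i$. Here $r^i$ and $P^i$ are the rewards and transitions when $i$ acts greedily against $\pi^{-i}$. Put $g=\eta V^i_{s_0}$ and $h=V^i-V^i_{s_0}\mathbf 1$. Then $g\mathbf1+h-\gamma P^ih=r^i$, so $(g,h)$ is bounded. Moreover,

$$U^i(s,\mathbf a)-V^i_s=R^i(s,\mathbf a)-g+\gamma\sum_{s'}P(s'|s,\mathbf a)h_{s'}-h_s.\tag{6}$$

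Any subsequential limit $\tilde A^i$ of (6) satisfies $\tilde A^i(s,a,\bar\pi^{-i})=\lim(Q^i_{sa}-V^i_s)\le0$. Equality holds when $\bar\pi^i_{sa}>0$, since $\pi^i_{sa}\le e^{(Q^i_{sa}-V^i_s)/T}$. Thus $\tilde A^i(s,\bar\pi)=0$, which identifies $\tilde A^i$ as $A^i_{\bar\pi}$. This proves part 1.

Now let $\pi$ range over a small closed convex neighbourhood of $\sigma$, with $\gamma$ near one. By the same continuity, $\sigma^i$ is optimal against $\pi^{-i}$, with all gaps at least $\Delta_1/2$. For small $T$, the map sending $\pi$ to the Boltzmann policy of these optimal Q-values preserves the neighbourhood. Brouwer's theorem gives a fixed point, and its policy tends to $\sigma$.

At any fixed points near $\sigma$, part 1 gives $d_k\to\Delta_k$, so $\pi=\sigma+O(\tau)$. Lipschitz dependence in (6) gives the first estimate. Hence $d_k=\Delta_k+O(\tau)$, which gives the second. ∎

### B Reduction of the Eigenvalue Problem

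At a fixed point the brackets in (2) vanish. Differentiation therefore gives $J=J_0+L/T$, where $J_0$ is the derivative of $G(\cdot,\pi)$ with $\pi$ frozen, and

$$L_{isa,\,jsb}=\nu_\pi(s)\,\pi^i_{sa}\pi^j_{sb}\big[U^i(s,a,b,\pi^{-ij})-Q^i_{sa}\big]\qquad(j\ne i).\tag{7}$$

All other entries of $L$ are zero. The entries in (7) sum to zero over $b$.

For a strict equilibrium, define

$$f_k(\lambda):=\frac{\varepsilon_k\lambda}{T(\lambda+\varepsilon_k)(\eta+n\lambda)},\qquad H(\lambda)_{ji}:=\sum_{i(k)=i}E_{jk}f_k(\lambda),$$

$$\Omega:=\{\lambda:\operatorname{Re}\lambda\ge-|\lambda|/2,\ |\lambda|\le e^{-\Delta_1/(2T)}\}.$$

In the sector $\operatorname{Re}\lambda\ge-|\lambda|/2$ we have $|\lambda+b|\ge(|\lambda|+b)/2$ for $b>0$. Consequently,

$$|f_k(\lambda)|\le\frac{4\varepsilon_k|\lambda|}{T(|\lambda|+\varepsilon_k)(\eta+|\lambda|)}\le\frac4T.\tag{8}$$

**Lemma 2.** *Let $\eta=O(\tau)$ and consider fixed points near a strict equilibrium $\sigma$. Every eigenvalue of $J$ with $|1+\alpha\lambda|\ge1$ lies in $\Omega$. The eigenvalues in $\Omega$ are the zeros there of a real rational function $\chi$, which has no poles in $\Omega$ and satisfies*

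$$\chi(\lambda)=\det(I-H(\lambda))+O(\tau)\quad\text{uniformly on }\Omega.$$

*Proof.* By Lemma 1 and the zero sums in (7), $L/T=O(\tau)$. Thus $I+J$ tends to a stochastic matrix. Every non-zero $\lambda$ with $|1+\lambda|\le1$ satisfies $|1+\alpha\lambda|<1$. Hence any eigenvalues with $|1+\alpha\lambda|\ge1$ tend to zero. They also satisfy

$$\operatorname{Re}\lambda\ge-\alpha|\lambda|^2/2,\tag{9}$$

so they lie in the sector. It suffices to consider $\lambda$ in the sector with $|\lambda|$ below a small constant.

Describe a perturbation by $\delta V^i$ and $x_k:=\varepsilon_k\,\delta d_k/T$. Let $P^i_{sa}$ be the next-state distribution when $i$ plays $a$ against $\pi^{-i}$. The eigenvalue equations read

$$\lambda\,\delta Q^i_{sa}=\nu_\pi(s)\pi^i_{sa}\big[\delta r^i_{sa}+\gamma P^i_{sa}\cdot\delta V^i-\delta Q^i_{sa}\big],\tag{10}$$

where $\delta r$ is the contribution of $L/T$. Because of the zero sums in (7), $\delta r$ depends on $x$ alone. Lemma 1 gives

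$$\|\delta r\|=O(\|x\|),\qquad\sum_s\nu_\sigma(s)\,\delta r^i_{s\sigma^i_s}=\sum_lE_{il}x_l+O(\tau)\|x\|.\tag{11}$$

*Greedy rows.* Write $\delta V^i=\frac{y}{\eta+n\lambda}\mathbf1+h$ with $h_{s_0}=0$, and set

$$b_s=\frac1{\nu_\pi(s)\pi^i_{s\sigma^i_s}},\qquad e=\frac{\lambda b+\eta\mathbf1}{\eta+n\lambda}.$$

The greedy rows of (10) become

$$y\,e+\big(\lambda\operatorname{diag}(b)+I-\gamma P^i\big)h=(\delta r^i_{s\sigma^i_s})_s.\tag{12}$$

The vector $e$ is bounded and $\nu_\sigma\cdot e=1+O(\tau)$. Let $P_\sigma$ be the transition matrix under $\sigma$. Then $I-P_\sigma$ maps $\{h_{s_0}=0\}$ bijectively onto $\nu_\sigma^\perp$. So $(y,h)\mapsto ye+(I-P_\sigma)h$ has a bounded inverse.

The operator in (12) differs from this one by $O(|\lambda|)+O(\tau)$. Hence (12) has a unique solution, of size $O(\|x\|)$. Multiplying (12) by $\nu_\sigma$ and using (11) gives

$$y=\sum_lE_{il}x_l+\big(O(|\lambda|)+O(\tau)\big)\|x\|.$$

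*Other rows.* For $k=(i,s,a)$, equation (10) says

$$(\lambda+\varepsilon_k)\,\delta d_k=\lambda\,\delta V^i_s+\varepsilon_k\big(\delta V^i_s-\gamma P^i_{sa}\cdot\delta V^i-\delta r^i_{sa}\big).$$

The last bracket is $O(\|x\|)$, because the constant part of $\delta V^i$ enters it multiplied by $\eta$. Therefore $x_k=f_k(\lambda)y+O(\varepsilon_k/T)\|x\|$.

We have reduced (10) to $x=K(\lambda)x$, where $K$ is real rational, has no poles in the region considered, and satisfies

$$K_{kl}=f_k(\lambda)\big(E_{i(k)l}+O(|\lambda|)\big)+O(\tau).$$

Since $x=0$ forces $\delta V=0$, the eigenvalues are exactly the zeros of $\chi:=\det(I-K)$.

If $|\lambda|>e^{-\Delta_1/(2T)}$, then (8) gives $K=O(\tau)$, so there is no zero. On $\Omega$ we have $K_{kl}=f_kE_{i(k)l}+O(\tau)$, with entries of size $O(1/T)$. The identity $\det(I-XY)=\det(I-YX)$ completes the proof. ∎

### C Stability Analysis of Strict Equilibria

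**Proof of Theorem 1.** By Lemma 1, $\eta/\varepsilon_k=O(\tau)$ for $k\le m$ and $\varepsilon_k/\eta=O(\tau)$ for $k>m$. By (8), $f_k=O(\tau)$ on $\Omega$ for all $k>m$. If $m=0$, then $\chi=1+O(\tau)$ and stability follows. Assume $m\geq1$, and put $\varphi:=\lambda/(T(\eta+n\lambda))$. Then

$$H(\lambda)=\varphi H_m+O(\tau)\qquad\text{for }\lambda\in\Omega,\ |\lambda|\le\sqrt{\eta\varepsilon_m}.\tag{13}$$

*Step 1: an eigenvalue $\mu$ of $H_m$ with $\operatorname{Re}\mu>0$ implies instability.* By (13),

$$\chi(T\eta\zeta)\to\det(I-\zeta H_m)$$

locally uniformly on $\operatorname{Re}\zeta>0$. The limit vanishes at $1/\mu$ and is not identically zero. Hurwitz's theorem gives a zero of $\chi$ with positive real part.

*Step 2: three or more active agents.* The trace of $H_m$ is zero. If no eigenvalue had positive real part, all would be purely imaginary. Then $\operatorname{tr}H_m^3$ would be both real and purely imaginary, hence zero. This contradicts regularity, so step 1 applies.

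*Step 3: at most two active agents.* Now $\det(I-zH_j)=1-c_jz^2$ for $j\le m$. If only one agent is active, all these $c_j$ vanish.

For $\lambda\in\Omega$ with $|\lambda|\ge\sqrt{\eta\varepsilon_m}$, we have $\varphi=1/(nT)+O(\tau)$. Choose $j\in\{1,\dots,m\}$ with $\varepsilon_j$ closest to $|\lambda|$ on a logarithmic scale. The losses are distinct, so $\varepsilon_k/(\lambda+\varepsilon_k)$ equals $1+O(\tau)$ for $k<j$ and $O(\tau)$ for $j<k\le m$. Since $H_j$ and $H_{j-1}$ differ in only one column,

$$\chi(\lambda)=1-\frac{(1-w)c_{j-1}+wc_j}{(nT)^2}+O(\tau),\qquad w:=\frac{\varepsilon_j}{\lambda+\varepsilon_j}.\tag{14}$$

If $c_j>0$ for some $j\le m$, then (14) gives $\chi(T\varepsilon_j)\to-\infty$. As $\chi(0)=1+O(\tau)$, there is a positive eigenvalue.

Suppose instead that $c_j\le0$ for all $j\le m$. Let $\lambda\in\Omega\setminus\{0\}$ satisfy (9), that is, $\operatorname{Re}(1/\lambda)\ge-\alpha/2$. We show that $\chi(\lambda)\neq0$.

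- In the range of (14), $1/(1-w)=1+\varepsilon_j/\lambda$ has positive real part, so $\operatorname{Re}(1-w)>0$. Also $\operatorname{Re}w\ge\varepsilon_j\operatorname{Re}\lambda/|\lambda+\varepsilon_j|^2\ge-2\varepsilon_j$. Thus $\operatorname{Re}\chi\ge1-O(\tau)$.
- In the range of (13), $\chi=(1+\mathrm ib\varphi)(1-\mathrm ib\varphi)+O(\tau)$ with $b=\sqrt{-c_m}$. We have $\operatorname{Re}(1/\varphi)=T(n+\eta\operatorname{Re}(1/\lambda))\ge T/2$. Each factor therefore has modulus at least $\max(1-b|\varphi|,\,T|\varphi|/2)$, which is at least a constant times $T$.

By Lemma 2, the fixed points are stable. ∎

**Proof of Theorem 2.** Write $\theta=\theta_\sigma(T)$ and label the agents so that $i(1)=1$ and $i(\ell)=2$. Whenever $\eta+|\lambda|$ is at least a constant times $\theta$, (8) gives $f_k=O(\tau)$ for $k>\ell$. Then

$$\chi(\lambda)=1-E_{1\ell}f_\ell\sum_{k<\ell}E_{2k}f_k+O(\tau).\tag{15}$$

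Suppose $\eta/\theta\to u<\infty$, and put $\lambda=\theta\zeta/n$. Let $\zeta$ range over a compact subset of the sector that excludes zero. Then $\varepsilon_\ell\ll|\lambda|\ll\varepsilon_{\ell-1}$, and (5) and (15) give

$$\chi(\theta\zeta/n)\to1-\frac{2\zeta}{(u+\zeta)^2}=\frac{\zeta^2-2(1-u)\zeta+u^2}{(u+\zeta)^2}\tag{16}$$

uniformly. For $u<1$, the numerator has a root with positive real part. For $u=1$, its roots are $\pm\mathrm i$. For $u>1$, both have negative real part. Part 1 follows by passing to subsequences and applying Hurwitz's theorem.

For part 2, suppose that along a subsequence there are eigenvalues with $|1+\alpha\lambda|\ge1$. By Lemma 2, (8) and (15), they satisfy

$$\frac12\le C\,\frac{\theta|\lambda|}{(\eta+|\lambda|)^2}$$

for a constant $C$. Since $\eta\ge\theta$, both $\eta/\theta$ and $|\lambda|/\theta$ are bounded away from zero and infinity. Along a further subsequence, $\eta/\theta\to u\ge1+\delta$ and $n\lambda/\theta\to\zeta$. Then $\zeta$ is a root of (16), while (9) gives $\operatorname{Re}\zeta\ge0$. This is a contradiction. ∎

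### D Proof of Generic Non-Convergence

#### D.1 All fixed points are unstable

For a common reward, let $L_\pi$ have entries $\nu_\pi(s)\pi^i_{sa}\pi^j_{sb}A_\pi(s,a,b,\pi^{-ij})$ in the positions of (7), and zeros elsewhere. This matrix is symmetric and has zero trace.

**Lemma 3.** *For almost every common reward, every non-pure equilibrium $\pi$ has $L_\pi\ne0$ and gives each agent a unique most likely action in each state.*

*Proof.* Fix the supports, so that $\pi$ ranges over an open face of dimension $f>0$. Let $\mathcal L_\pi$ be the space of rewards for which $A_\pi(s,a,\pi^{-i})=0$ at all supported $(i,s,a)$.

For each $(i,s)$, these expressions have $\pi^i_s$-mean zero. Rewards that are sums of mean-zero functions of the individual actions realise all such values. Thus $\mathcal L_\pi$ has codimension $f$. The semialgebraic set $\{(\pi,R):R\in\mathcal L_\pi\}$ therefore has the dimension of the reward space. Any semialgebraic subset of smaller dimension projects to a null set of rewards.

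Requiring two positive probabilities of one agent in one state to be equal lowers the dimension.

If two agents $i,j$ randomise in the same state, requiring $L_\pi=0$ also lowers it. To see this, let $R=\phi(a^i)\psi(a^j)$ in that state and $R=0$ elsewhere, where $\phi,\psi$ have mean zero and do not vanish identically on the supports. This reward lies in $\mathcal L_\pi$ and has $L_\pi\neq0$.

Finally, suppose that at most one agent randomises in each state. For $R\in\mathcal L_\pi$, the advantage then vanishes at every supported joint action. It is therefore the same for all policies in the face. So $\mathcal L_\pi$ is a single proper subspace, independent of $\pi$, and is null. ∎

Suppose conclusion 1 of Theorem 3 fails. Then there is a sequence with $T\to0$ of fixed points that are not unstable. By Lemma 1, we may assume that their policies tend to an equilibrium $\pi$.

If $\pi$ is pure, it is strict and regular. In case (a) this contradicts Theorem 2. In case (b) it contradicts Theorem 1, applied along a subsequence satisfying (4).

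If $\pi$ is not pure, we are in case (a). By Lemma 3, the greedy actions are eventually unique. Since $J_0$ is bounded, Lemma 1 and (7) give $TJ\to L_\pi$. A non-zero symmetric matrix of trace zero has a positive eigenvalue. So the fixed points are eventually unstable, again a contradiction.

From now on, $T$ and $\gamma$ are fixed.

#### D.2 Convergent policies have convergent Q-values

Both (1) and (3) preserve every box $\|Q\|_\infty\le B$ with $B\ge\|R\|_\infty/\eta$. Policies along a trajectory are therefore bounded away from zero. For $0<\beta\le1$, the map $Q\mapsto Q+\beta G(Q,\pi)$ contracts the maximum norm with factor

$$1-\beta\eta\min_{i,s,a}\nu_\pi(s)\pi^i_{sa}.\tag{17}$$

If the policies of the model tend to $\pi$, its iteration is a vanishing perturbation of this contraction. Hence $Q$ converges, necessarily to a fixed point.

For the algorithm we use the standard Poisson-equation correction [15]. Write (1) as $Q_{t+1}=Q_t+\alpha_tY(Q_t,s_t,\mathbf a_t,s_{t+1})$, and let $\bar Y(Q,s)$ be the conditional mean of $Y$. Solve

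$$u(Q,s)-\sum_{s'}P(s'|s,\pi(Q))\,u(Q,s')=\bar Y(Q,s)-F(Q),\qquad u(Q,s_0)=0.$$

The solution is locally Lipschitz in $Q$. It vanishes at fixed points, because there $\bar Y(Q,s)=0$ for every $s$.

Put $X_t=Q_t+\alpha_tu(Q_t,s_t)$. Since $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$,

$$X_{t+1}=X_t+\alpha_t\big(F(X_t)+\xi_{t+1}\big)+O(\alpha_t^2),\tag{18}$$

where $\xi_{t+1}=Y+u(Q_t,s_{t+1})-u(Q_t,s_t)-F(Q_t)$ is a bounded martingale difference.

As $\sum\alpha_t^2<\infty$, the series of noise and remainder terms in (18) converges almost surely. Add its tail to $X_t$ and call the result $\tilde X_t$. If the policies tend to $\pi$, then $\tilde X_{t+1}=\tilde X_t+\alpha_tG(\tilde X_t,\pi)+o(\alpha_t)$. By (17) and $\sum\alpha_t=\infty$, this sequence converges to the zero of $G(\cdot,\pi)$. So $Q_t$ converges to a fixed point.

The set of fixed points is compact. It thus suffices to find, for each unstable fixed point $Q_*$, a neighbourhood $\mathcal U$ in which almost no trajectory eventually remains.

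#### D.3 The model

This argument follows the pattern used for saddle points in optimisation [16]. Choose $r>1$ below the spectral radius of $I+\alpha J$ and different from the modulus of every eigenvalue. Split the space into the spectral subspaces $\mathcal E^+$ and $\mathcal E^-$ outside and inside the circle of radius $r$, with adapted norms.

Take two orbits in a small convex neighbourhood $\mathcal U$, with difference $D$. The inequality $|D^+|>|D^-|$ is preserved, and it forces $|D^+|$ to grow by at least the factor $r$ at each step. Each translate of $\mathcal E^+$ therefore contains at most one point whose orbit stays in $\mathcal U$. By Fubini's theorem, these points form a null set.

It remains to check that preimages of null sets under (3) are null. The map is analytic on each open convex cone on which the greedy actions are unique and fixed. These cones cover almost all points.

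Far out along a ray in such a cone, the policy approaches a pure policy $\sigma$ exponentially fast. The derivative of the map tends to the identity on non-greedy coordinates. On each agent's greedy coordinates it tends to $I-\alpha S$, where $S=\operatorname{diag}(\nu_\sigma)(I-\gamma P_\sigma)$.

By diagonal dominance, the eigenvalues of $S$ have positive real parts. Their sum is at most one, so none equals $1/\alpha$. The Jacobian determinant is thus not identically zero on the cone, and by analyticity it is non-zero almost everywhere. Preimages of null sets are therefore null, which proves conclusion 2.

#### D.4 The algorithm

Classical non-convergence theorems require noise in an unstable direction [17, 18]. We first show that action and state sampling always supplies it. We then give a direct argument that also covers non-isolated fixed points. Comparing two runs is an idea familiar from [19].

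Choose $\mu>0$ below the largest real part of an eigenvalue of $J$ and different from all these real parts. Now let $\mathcal E^+$ and $\mathcal E^-$ be the spectral subspaces to the right and left of $\mu$.

*The noise excites $\mathcal E^+$.* Suppose that $Y(Q_*,s,\mathbf a,s')^+=0$ for every transition. The field $F(Q)$ is the average of $Y(Q,\cdot)$ with weights depending on $Q$. When we differentiate $F^+$ at $Q_*$, the derivatives of the weights drop out. So $(Jx)^+=(J_0x)^+$ for all $x$.

The eigenvalues of $J$ on $\mathcal E^+$ are then eigenvalues of $J_0$. But (17) shows that all eigenvalues of $J_0$ have negative real part. Hence some transition has $Y^+\ne0$.

This transition occurs within two steps with probability bounded below, and $\xi=Y$ at $Q_*$. Merge consecutive pairs of steps and relabel time. We obtain a recursion of the form (18), with decreasing step sizes $\beta_t$ satisfying $\beta_t-\beta_{t+1}=O(\beta_t^2)$. Its noise satisfies $\mathbb E_t|\xi^+_{t+1}|^2\ge b_0>0$ near $Q_*$ for large $t$.

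*Two runs separate.* Choose an inner product and $b_1>0$ such that $\langle x,Jx\rangle\ge(\mu+b_1)|x|^2$ on $\mathcal E^+$ and $\langle x,Jx\rangle\le(\mu-b_1)|x|^2$ on $\mathcal E^-$. Put

$$W(x)=|x^+|^2-\kappa|x^-|^2.$$

Run two independent copies from the same state at a large time $t_0$. Let $D_t=X_t-X'_t$, and stop when either copy leaves $\mathcal U$. Expanding gives

$$W(D_{t+1})=W(D_t)+\beta_t\nabla W(D_t)\cdot\big(F(X_t)-F(X_t')+\xi-\xi'\big)+\beta_t^2W(\xi-\xi')+O(\beta_t^2|D_t|+\beta_t^3).$$

First choose $\kappa>0$ so small that $\mathbb E_tW(\xi-\xi')\ge b_0$. Then choose $\mathcal U$ convex and small, and $t_0$ large. Before stopping, we obtain

$$\mathbb E_tW(D_{t+1})\ge(1+2\mu\beta_t)W(D_t)+b_2\beta_t(|D_t|^2+\beta_t),$$

$$\operatorname{Var}_tW(D_{t+1})\le C\beta_t^2(|D_t|^2+\beta_t),$$

with constants $b_2,C>0$.

Let $\Gamma_t=\prod_{t_0\le t'<t}(1+2\mu\beta_{t'})$. The stopped process $W(D_t)/\Gamma_t$ has a Doob decomposition $B_t-Z_t$, where $B$ is increasing, $Z$ is a martingale, and both start at zero. The two bounds give $\langle Z\rangle_t\le C'\beta_{t_0}B_t$.

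If neither copy ever leaves $\mathcal U$, then $W(D_t)/\Gamma_t\to0$ and

$$B_\infty\ge b_2\sum_{t\ge t_0}\beta_t^2/\Gamma_{t+1}\ge b_3\beta_{t_0}.$$

The last inequality holds because, for a number of steps of order $1/\beta_{t_0}$, we have $\beta_t\ge\beta_{t_0}/2$ and $\Gamma_t$ stays bounded. On this event, for large $t$,

$$Z_t\ge\frac{b_3\beta_{t_0}}4+\frac{\langle Z\rangle_t}{2C'\beta_{t_0}}.$$

The Dubins–Savage inequality [20] states that a square-integrable martingale starting at zero satisfies $\mathbb P(\exists t:Z_t\ge x+y\langle Z\rangle_t)\le1/(1+xy)$ for $x,y>0$. So both copies stay with probability at most $p:=(1+b_3/(8C'))^{-1}<1$.

A single run therefore stays in $\mathcal U$ forever with probability at most $\sqrt p$, uniformly over starting states and large $t_0$. By Lévy's zero–one law, the probability of eventually remaining in $\mathcal U$ is zero. This proves conclusion 3 and completes the proof of Theorem 3. ∎

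### E Size of the Instability

**Proof of Theorem 4.** Normalise $R(\sigma)=0$. While $\sigma$ is greedy, use the coordinates $v_i=\eta V^i$ and $q_k=e^{-d_k/T}$.

For $i=i(k)$, let $r^i$ and $r_k$ be the expected rewards of $\sigma^i$ and of deviation $k$. They are smooth functions of the other agents' coordinates $q_l$, and these functions do not depend on $T$. Let $w_i=(1+\sum_{i(k)=i}q_k)^{-1}$ be the probability of $\sigma^i$. The flow becomes

$$\dot q_k=\frac{w_iq_k}{T}B_k,\qquad\dot v_i=\eta w_i(r^i-v_i),\qquad B_k:=v_i-r^i+q_k(r_k-v_i-T\ln q_k).$$

The fixed-point equations do not involve $\eta>0$. Take a solution $(\bar q,\bar v)$ near $\sigma$ from Lemma 1.

We first set $\eta=0$ and $v=\bar v$. Work in the region $\sum_kq_k\le b$, where $b$ is a small constant depending only on the game. There,

$$\frac{\partial B_k}{\partial q_l}=\Delta_l+O(b)>0\quad\text{if }i(l)\ne i(k),\qquad
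\frac{\partial B_k}{\partial q_k}=r_k-\bar v_i-T\ln q_k-T\ge-\Delta_k-O(b+T).\tag{19}$$

The derivatives with respect to the same agent's other coordinates vanish.

At the fixed point, $\partial B_k/\partial q_k=-T$. For small $T$, the linearisation in $q$ is thus irreducible, with non-negative off-diagonal entries and positive row sums. By the Perron–Frobenius theorem, its rightmost eigenvalue is simple and positive, with a positive eigenvector.

The associated strong unstable curve has a branch on which initially all $B_k>0$. Along this branch,

$$\dot B_k=\sum_l\frac{\partial B_k}{\partial q_l}\frac{w_{i(l)}q_l}{T}B_l.$$

This is a linear system with non-negative off-diagonal coefficients, so all $B_k$ stay positive. Every $q_k$ therefore increases for as long as the orbit remains in the region.

Suppose it remains there forever. Then it converges to some $q>\bar q$ with $B(q)=B(\bar q)=0$. Put

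$$z_k=\Delta_k(q_k-\bar q_k),\qquad Z_i=\sum_{i(k)=i}z_k,\qquad Z=\sum_iZ_i>0.$$

Integrating (19) along the segment from $\bar q$ to $q$ gives $z_k\ge Z-Z_{i(k)}-O(b+T)Z$. Summing over the $|\mathcal A^i|-1$ deviations of agent $i$ gives

$$\frac{Z_i}Z\ge1-\frac1{|\mathcal A^i|}-O(b+T).$$

The left sides sum to one. Since the game is not $2\times2$, we have $\sum_i(1-1/|\mathcal A^i|)\ge7/6$. This is a contradiction for small $b$ and $T$.

The orbit therefore reaches $\sum_kq_k=b$. Its expected reward there is $-\sum_k\Delta_kq_k+O(b^2)\le-\Delta_1b/2$.

The strong unstable curve of a simple, strictly rightmost positive eigenvalue depends continuously on the parameters of a smooth vector field, as does every finite orbit segment [21]. For all sufficiently small $\eta>0$, the corresponding orbit thus reaches a reward of at most $-\Delta_1b/4$. Take $c=\Delta_1b/4$. ∎
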